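\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\IGN}{\textnormal{\texttt{IGN}}}
\newcommand{\ISM}{\textnormal{\texttt{ISM}}}
\newcommand{\TS}{\textnormal{\texttt{TS-ISM}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Incremental Methods with Polynomial Global Query Complexity for\\
Square Convex Systems with Nonsingular Stale Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental Gauss--Newton method works with \emph{stale Jacobians}, whose rows are gradients taken at different points. We study root finding from an arbitrary starting point when the singular values of all these matrices lie in a positive interval of ratio $\kappa$. For $d$ convex equations in $d$ unknowns, we show that one Jacobian and $\cO(d^3\log(d\kappa R/\epsilon))$ cyclic passes over the equations locate a root at distance at most $R$ to accuracy $\epsilon$. The passes read only signs. The system need not be monotone, contractive or smooth. If each equation depends on two known linear forms, convexity can be dropped and $\cO(d\log(d\kappa R/\epsilon))$ passes suffice, which is optimal for cyclic access up to logarithmic factors. With neither restriction on the equations, we obtain $\cO(2^dd^2\log(d\kappa R/\epsilon))$ passes. It is essential that the system be square: a solvable system of $d+1$ smooth convex equations with $\kappa=20$ can require $e^{\Omega(d)}$ queries, even for randomized methods that receive all derivatives. Our upper bounds count queries and do not give polynomial running time.
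\end{abstract}

\section{Introduction}

We consider a system of nonlinear equations
\begin{equation}\label{eq:problem}
f_i(x)=0,\qquad i=1,\dots,n,
\end{equation}
in the unknown $x\in\R^d$, where the components can be examined one at a time. An \emph{epoch} consists of $n$ component queries.

The incremental Gauss--Newton method (\IGN) of Zhou, Liu, Liu and Luo~\cite{zhou} stores a linearization of each $f_i$ at its own point $z_i$ and refreshes these points cyclically. Its step is defined whenever the matrix
\begin{equation}\label{eq:gram}
H(z_1,\dots,z_n)=\sum_{i=1}^n\nabla f_i(z_i)\nabla f_i(z_i)^\top
\end{equation}
is nonsingular. This is the Gram matrix of the \emph{stale Jacobian} with rows $\nabla f_i(z_i)^\top$. Near a nondegenerate root, \IGN{} converges superlinearly. However, the neighborhood in which this is guaranteed shrinks with the conditioning, the H\"older constant of the Jacobian and the number of equations. This leaves open how many epochs are needed to reach it.

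Known global guarantees are of two main kinds. Methods that decrease the residual, including the extended Kalman filter with stepsizes~\cite{bertsekas,moriyama,gurbuzbalaban}, have rates governed by conditioning and smoothness. Bounds that are polynomial in the dimension and \emph{logarithmic} in the condition number rely on a known geometry, such as monotonicity~\cite{nemirovski} or contraction in a given norm~\cite{chen,haslebacher}. Some structure is necessary, since general Lipschitz fixed-point problems require exponentially many queries~\cite{hirsch}.

In this paper we take as that structure the condition which makes \IGN{} well defined: the matrices~\eqref{eq:gram} are bounded and uniformly positive definite over all choices of the points $z_i$. Write $\kappa$ for the resulting condition number, $R$ for a bound on the initial distance, and $\Lambda$ for a quantity of order $\log(d\kappa R/\epsilon)$. Under this condition we prove the following.
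\begin{itemize}
\item If $n=d$ and the components are convex, one Jacobian and $\cO(d^3\Lambda)$ cyclic epochs of sign queries give accuracy $\epsilon$ from any starting point (Theorem~\ref{thm:main}). Components that are minima of $m$ convex functions cost a further factor $m$.
\item If $n=d$ and each component depends on two known linear forms, $\cO(d\Lambda)$ epochs suffice without convexity (Theorem~\ref{thm:two}). Cyclic methods need $\Omega(d/\log^2d)$ epochs on this class when $\Lambda=\cO(\log d)$ (Theorem~\ref{thm:cyclic}).
\item If $n=d+1$, exponentially many queries are necessary, even for smooth convex components and constant $\kappa$ (Theorem~\ref{thm:over}).
\end{itemize}
For square systems with arbitrary components we keep the linear dependence on $\Lambda$, but our bound is exponential in $d$. We do not know whether this can be avoided.

A system of convex equations is not a convex problem, because a negative value of $f_i$ does not confine the root to a halfspace. Our class contains the linear complementarity problem with an arbitrary P-matrix, as well as its versions with infinitely many pieces per equation. The main idea is to treat the two signs differently. A negative value refutes a fixed fraction of a weighted family of guessed inequalities. A point far from the root at which no value is negative doubles the weight of a correct guess, although the method cannot tell which one. Brouwer's theorem supplies trial points at which both outcomes are useful.

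\paragraph{Paper Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:ism} gives the method and the main theorem, and Section~\ref{sec:two} treats further nonconvex systems. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $f=(f_1,\dots,f_n)$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $B(x,r)$ is an open ball. The function $\clip_I$ projects a real number onto the interval $I$. A \emph{sign query} at $(i,x)$ reports whether $f_i(x)<0$. A method is \emph{cyclic} if it queries the components in the order $1,\dots,n,1,\dots,n,\dots$, at points of its choice.

\subsection{Assumptions}
We state the condition on stale Jacobians in a form that does not require differentiability.

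\begin{asm}\label{asm:regular}
There are nonempty compact convex sets $K_1,\dots,K_n\subset\R^d$ and constants $0<\mu\le L$ such that:
\begin{enumerate}
\item[(i)] for all $i\in[n]$ and $x,y\in\R^d$, we have $f_i(x)-f_i(y)=g^\top(x-y)$ for some $g\in K_i$;
\item[(ii)] every matrix $J$ whose $i$-th row belongs to $K_i$ for all $i$ satisfies $\mu\norm v\le\norm{Jv}\le L\norm v$ for all $v\in\R^d$.
\end{enumerate}
We set $\kappa=L/\mu$.
\end{asm}

The sets $K_i$ are not given to the method. For smooth systems, the assumption is exactly a uniform bound on the matrix maintained by \IGN.

\begin{prop}\label{prop:gram}
If $f$ is continuously differentiable, Assumption~\ref{asm:regular} holds if and only if
$\mu^2I\preceq H(z_1,\dots,z_n)\preceq L^2I$ for all $z_1,\dots,z_n\in\R^d$.
\end{prop}

When $n=d$, the map $f$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain. Hence there is exactly one root $x^*$.

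\begin{asm}\label{asm:input}
We have $n=d$. The method is given $\kappa$, a point $x^0$, a bound $R\ge\norm{x^0-x^*}$, vectors $a_i\in K_i$, and subspaces $V_i\supset K_i$ of dimension at most $k$.
\end{asm}

For smooth $f$, one Jacobian supplies $a_i=\nabla f_i(x^0)$. The choice $V_i=\R^d$ and $k=d$ is always available. Smaller values of $k$ express known sparsity.

The directions along which $f_i$ is guaranteed to increase form the open convex cone
\[
C_i=\{v\in\R^d: g^\top v>0\text{ for all }g\in K_i\}.
\]
It is nonempty when $n=d$, since then $0\notin K_i$. Our main theorem uses convexity only through the following property.

\begin{asm}\label{asm:shape}
For a known integer $m$ and every $i$, there is an intersection $P_i$ of at most $m$ open halfspaces with
$x^*+C_i\subset P_i\subset\{x:f_i(x)\ge0\}$.
\end{asm}

\begin{prop}\label{prop:convex}
Let Assumption~\ref{asm:regular} hold with $n=d$. If each set $\{x:f_i(x)<0\}$ is a union of at most $m$ convex sets, then Assumption~\ref{asm:shape} holds.
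\end{prop}

Thus $m=1$ for convex or quasiconvex components, and minima of $m$ convex functions are covered as well. A component known to be concave can be replaced by its negative.

\section{The Incremental Sign Method}\label{sec:ism}

\subsection{The Algorithm}
Fix $0<\epsilon\le R$ and put
\[
r=\frac{\epsilon}{\kappa\sqrt d},\qquad \rho=2\kappa\sqrt d\,R,\qquad
\Lambda=\ln\frac{17\rho}{r}=\ln\frac{34d\kappa^2R}{\epsilon},\qquad \theta=\frac1{6d}.
\]
We search in the parallelepiped
\[
X=\{x:|a_i^\top(x-x^0)|\le2R\norm{a_i}\text{ for all }i\},
\]
whose facets are $X_i^\pm=\{x\in X:a_i^\top(x-x^0)=\pm2R\norm{a_i}\}$. By Assumption~\ref{asm:regular}, every point of $X$ is within distance $\rho$ of $x^0$.

The method keeps guesses for the sets $P_i$. Let $\mathcal H_i$ be a finite family of affine functions such that every
\begin{equation}\label{eq:affine}
h(x)=u^\top(x-x^0)+b,\qquad u\in V_i,\quad\norm u=1,\quad |b|\le\rho,
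\end{equation}
is within $r/4$ of a member of $\mathcal H_i$, uniformly on $X$. Taking $u$ from an $r/(8\rho)$-net of the unit sphere of $V_i$, and $b$ from a grid of spacing $r/4$, gives $|\mathcal H_i|\le(17\rho/r)^{k+1}$. Each $m$-tuple from $\mathcal H_i$ defines a \emph{test}
\begin{equation}\label{eq:test}
\varphi[h_1,\dots,h_m](x)=\clip_{[0,1]}\Big(\frac2r\min_{j\in[m]}h_j(x)-\frac12\Big).
\end{equation}
A test represents the claim that $f_i\ge0$ wherever the test is positive. The family $\Phi_i$ of tests for component $i$ has at most $e^N$ members, where
\[
N=m(k+1)\Lambda.
\]
Each test has a weight $w_i(\varphi)$, and we form the weighted average
\begin{equation}\label{eq:average}
p_i(x)=\frac{\sum_{\varphi\in\Phi_i}w_i(\varphi)\varphi(x)}{\sum_{\varphi\in\Phi_i}w_i(\varphi)}.
\end{equation}

Like \IGN, we keep a separate model of each equation and intersect the models. Here the model of equation $i$ is a low level set of $p_i$. A point $x\in X$ is \emph{balanced} if, for every $i$,
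\begin{equation}\label{eq:balanced}
p_i(x)\ge\theta/2\ \text{ unless }x\in X_i^+,\qquad\text{and}\qquad
p_i(x)\le\theta\ \text{ unless }x\in X_i^-.
\end{equation}
The first inequality ensures that a negative value of $f_i(x)$ removes a noticeable share of the weight. The second ensures that rewarding all tests which are positive at $x$ adds little weight. Algorithm~\ref{alg:ism} states the resulting Incremental Sign Method (\ISM).

\begin{algorithm}[t]
\caption{Incremental Sign Method (\ISM)}\label{alg:ism}
\begin{algorithmic}[1]
\State Set $F=\lceil6dN\rceil$, and $w_i(\varphi)=1$ for all $i\in[d]$ and $\varphi\in\Phi_i$.
\While{fewer than $F$ trials have been accepted}
\State Choose a balanced point $x$.
\State Continue the cycle of components, reading one sign at $x$ per iteration. Stop after $d$ signs,
\Statex \hspace{1.5em}or as soon as an index $i$ has $f_i(x)<0$ and $x\notin X_i^+$.
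\If{such an index $i$ was found}
\State Reject $x$. For this $i$, set $w_i(\varphi)\gets(1-\varphi(x))w_i(\varphi)$ for all $\varphi\in\Phi_i$.
\Else
\State Accept $x$. For every $i$ with $x\notin X_i^-$, set $w_i(\varphi)\gets(1+\varphi(x))w_i(\varphi)$ for all $\varphi\in\Phi_i$.
\EndIf
\EndWhile
\State \textbf{Output} an accepted point $\hat x$ within $2\epsilon$ of more than half of the accepted points, counting repeats.
\end{algorithmic}
\end{algorithm}

\subsection{The Convergence Analysis}

Throughout this subsection, Assumptions~\ref{asm:regular} and~\ref{asm:input} are in force. Nonsingularity of the stale Jacobians says that along every direction some single component is strictly monotone on the whole space. The first lemma makes this quantitative.

\begin{lem}\label{lem:witness}
\textnormal{(a)} If $s\in\{+1,-1\}$ and $x\in x^*+sC_i$, then $sf_i(x)>0$ and $x\notin X_i^{-s}$.

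\textnormal{(b)} If $\norm{x-x^*}\ge\epsilon$, then $B(x,r)\subset x^*+sC_i$ for some $i\in[d]$ and $s\in\{+1,-1\}$.
\end{lem}

Balanced points always exist, by the next lemma with $c=3\theta/4$.

\begin{lem}\label{lem:balance}
For continuous $p_1,\dots,p_d:X\to\R$ and $c\in\R$, there is $x\in X$ such that, for every $i$, we have $p_i(x)\ge c$ unless $x\in X_i^+$, and $p_i(x)\le c$ unless $x\in X_i^-$.
\end{lem}

The cone $C_i$ may have no short description. Nevertheless, a single test can take its place on the positive side.

\begin{lem}\label{lem:true}
Under Assumption~\ref{asm:shape}, each $\Phi_i$ contains a test $\varphi_i^*$ such that, for all $x\in X$,
\[
f_i(x)<0\ \Longrightarrow\ \varphi_i^*(x)=0,
\qquad\qquad
B(x,r)\subset x^*+C_i\ \Longrightarrow\ \varphi_i^*(x)=1.
\]
\end{lem}

No such test is needed on the negative side, since the method never accepts a point of $x^*-C_i$. Comparing the weight of $\varphi_i^*$ with the total weight bounds both the number of rejections and the number of inaccurate accepted points.

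\begin{thm}\label{thm:main}
Under Assumptions~\ref{asm:regular}, \ref{asm:input} and~\ref{asm:shape}, \ISM{} returns $\hat x$ with $\norm{\hat x-x^*}\le3\epsilon$ after at most
\[
(4d+1)\big\lceil6dm(k+1)\Lambda\big\rceil=\cO(mkd^2\Lambda)
\]
cyclic epochs of sign queries. In particular, under Assumptions~\ref{asm:regular} and~\ref{asm:input}, a system with convex components is solved in $\cO(d^3\Lambda)$ epochs.
\end{thm}

No smoothness constant appears in this bound. If the Jacobian is H\"older continuous, \ISM{} supplies a global phase for \IGN, and the small size of the local neighborhood costs only a logarithm.

\begin{cor}\label{cor:ign}
In the setting of Theorem~\ref{thm:main}, suppose $\norm{f'(x)-f'(y)}\le H_\nu\norm{x-y}^\nu$ for all $x,y$, with $\nu\in(0,1]$. Let $\varrho=(\mu/(\sqrt d\,H_\nu))^{1/\nu}$. Run \ISM{} with $\epsilon=\min\{R,\varrho/6\}$ and start \IGN{} at its output. After $j$ epochs of \IGN, the error is at most $\varrho\,2^{-(1+\nu)^j}$.
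\end{cor}

\paragraph{Computational cost}
The tests are Lipschitz and~\eqref{eq:balanced} leaves slack around $3\theta/4$. A balanced point can therefore be found, without queries, by searching a fine grid of $X$ that includes its faces. This search and the storage of the weights can take exponential time and space.

Polynomial running time for the whole class would have a strong consequence. If $M$ is a P-matrix, meaning that all its principal minors are positive, the convex functions $f_i(x)=-\min\{x_i,(Mx+q)_i\}$ satisfy Assumption~\ref{asm:regular}. Here $K_i$ is the segment between the two gradients of $f_i$, and $\log\kappa$ is polynomial in the bit length of $M$. Solving this system is the P-matrix linear complementarity problem, for which we know of no polynomial-time algorithm.

\section{The Extension to Two-Sided Tests}\label{sec:two}

When both cones $x^*\pm C_i$ can be represented, rejections are unnecessary. We now use families $\Phi_i$ of at most $e^N$ continuous \emph{signed tests} $\varphi:X\to[-1,1]$, which predict the sign of $f_i$. The families are specified in Appendix~\ref{app:two}. The weights start at $1$, and $p_i$ is again given by~\eqref{eq:average}. The two-sided method (\TS) repeats the following steps $F=\lceil6dN\rceil$ times.
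\begin{enumerate}
\item Choose $x\in X$ such that, for every $i$, $p_i(x)\ge-\theta$ unless $x\in X_i^+$, and $p_i(x)\le\theta$ unless $x\in X_i^-$. Such a point exists by Lemma~\ref{lem:balance} with $c=0$.
\item For $i=1,\dots,d$, let $s_i=-1$ if $f_i(x)<0$ and $s_i=+1$ otherwise. If $x\notin X_i^{-s_i}$, multiply each weight $w_i(\varphi)$ by $1+s_i\varphi(x)$.
\end{enumerate}
Every trial counts as accepted, and the output is selected as in Algorithm~\ref{alg:ism}.

\begin{thm}\label{thm:two}
Under Assumptions~\ref{asm:regular} and~\ref{asm:input}, \TS{} returns $\hat x$ with $\norm{\hat x-x^*}\le3\epsilon$ within the following numbers of cyclic epochs of sign queries:
\begin{enumerate}
\item[(a)] $\cO(mkd\Lambda)$, if $m$ is known and each $K_i$ lies in the convex cone generated by $m$ of its points;
\item[(b)] $\cO(2^dd^2\Lambda)$, with no further assumption.
\end{enumerate}
In particular, $\cO(d\Lambda)$ epochs suffice whenever $k=2$.
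\end{thm}

The case $k=2$ includes discrete Hammerstein equations $x_i=\phi_i(b_i^\top x)$ with known $b_i$, whenever Assumption~\ref{asm:regular} holds. It also includes the network equations $Mx+(\phi_i(x_i))_{i}=b$ of Sandberg and Willson~\cite{sandberg}, where $M$ is known and has nonnegative principal minors, and the slopes of the $\phi_i$ lie in a compact subset of $(0,\infty)$.

With $m=2d$, part~(a) covers $f(x)=Px-G(Px)$, where $G$ is a contraction in the maximum norm and the invertible matrix $P$ is unknown. Part~(b) shows that in each fixed dimension, all systems satisfying Assumptions~\ref{asm:regular} and~\ref{asm:input} are solved with a number of queries logarithmic in $\kappa R/\epsilon$.

\section{The Lower Bounds}\label{sec:lower}

In this section a query at $(i,x)$ may reveal the germ of $f_i$ at $x$, and hence its value and all derivatives that exist. Methods may be randomized and may use unlimited computation.

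The local theory of \IGN{} treats all $n\ge d$ alike. Globally, one additional equation changes the complexity from polynomial to exponential.

\begin{thm}\label{thm:over}
For every $n>d\ge1$ there is a distribution on systems of $n$ convex $C^\infty$ equations in $d$ unknowns with the following properties. Each system satisfies Assumption~\ref{asm:regular} with $\kappa=20$ and has a root of norm at most $\sqrt{d+1}$. Any method that makes $T$ queries returns a point within $\sqrt d/2$ of the root with probability at most $(T+1)e^{-d/7400}$. This holds even if each query reveals all components.
\end{thm}

For square systems, polynomial dependence on $d$ cannot be removed from Theorem~\ref{thm:two}(a).

\begin{thm}\label{thm:cyclic}
For all large $d$ there is a distribution on piecewise linear systems satisfying Assumptions~\ref{asm:regular} and~\ref{asm:input} with $k=2$, $\kappa\le320d^5$ and $R=2\sqrt d$, on which every cyclic method needs $\Omega(d/\log^2d)$ epochs to reach accuracy $1/4$ with probability $1/2$.
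\end{thm}

On these systems \TS{} uses $\cO(d\log d)$ epochs. Thus, in the worst case over this class, access to values and derivatives saves a cyclic method at most a polylogarithmic factor over sign queries.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering\small
\caption{Guarantees for nonlinear equations. Every row below the middle rule uses Assumption~\ref{asm:regular}, and the upper bounds there also use Assumption~\ref{asm:input}. Only queries are counted.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Start & Further conditions & Epochs\\
\midrule
\IGN~\cite{zhou} & local & H\"older Jacobian, nondegenerate root & $\cO_\nu(\log\log(1/\epsilon))$\\
Newton--Baluev~\cite{ortega} & global & $n=d$, convex, $f'(x)^{-1}\ge0$ entrywise & convergence\\
Cutting planes~\cite{nemirovski} & global & $n=d$, strongly monotone & $\mathrm{poly}(d,\Lambda)$\\
Balanced points~\cite{chen,haslebacher} & global & contraction in a known $\ell_p$ norm & $\mathrm{poly}(d,\Lambda)$\\
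\midrule
\ISM & global & $n=d$, convex & $\cO(d^3\Lambda)$\\
\TS & global & $n=d$, $k=2$ & $\cO(d\Lambda)$\\
\TS & global & $n=d$ & $\cO(2^dd^2\Lambda)$\\
Any cyclic method & global & $n=d$, $k=2$, $\Lambda=\cO(\log d)$ & $\Omega(d/\log^2d)$\\
Any method & global & $n=d+1$, convex, $\kappa=20$ & $e^{\Omega(d)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} places our bounds beside the closest guarantees known to us.

The superlinear rates of incremental Newton methods~\cite{rodomanov}, of \IGN~\cite{zhou} and of randomized quasi-Gauss--Newton methods~\cite{liu} are local. Yudin and Gasnikov~\cite{yudin} give global upper and lower bounds for methods of Gauss--Newton type, whereas we place no restriction on how query points are formed. Su, Zhang and Zhao~\cite{su} exhibit a dimensional barrier for gradient systems whose true Jacobians are uniformly nonsingular. Our hypothesis is stronger, because it also covers matrices whose rows come from different points.

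This stronger hypothesis has a long history. It appears as the row $\mathcal W$-property~\cite{sznajder}, in the generalized linear complementarity problem of Cottle and Dantzig~\cite{cottle}, and, for boxes $K_i$, as regularity of an interval Jacobian~\cite{neumaier}. For explicitly listed pieces, G\"artner, Morris and R\"ust~\cite{gartner} obtain algorithms that are linear in the number of pieces when the dimension is fixed. Theorem~\ref{thm:main} concerns a different resource: its query bound is polynomial in the dimension and independent of the number of pieces. For convex minimization, Dong et al.~\cite{dong} obtain nearly linear component query bounds with logarithmic dependence on accuracy.

The closest technique is that of Chen, Li and Yannakakis~\cite{chen}. They use Brouwer's theorem to select balanced queries for contractions in the maximum norm, and their result also bounds queries rather than time. Haslebacher, Lill, Schnider and Weber~\cite{haslebacher} extend this approach to $\ell_p$ norms. We borrow this use of Brouwer's theorem, and Theorem~\ref{thm:two}(a) can be viewed as a componentwise version for unknown polyhedral cones. Theorem~\ref{thm:main} allows cones that are both unknown and arbitrarily complicated.

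Our weight updates also have precedents. Doubling a light set of constraints is Clarkson's idea~\cite{clarkson}. Promotion and elimination go back to Littlestone~\cite{littlestone}, and the trade between two kinds of mistakes is studied by Helmbold, Littlestone and Long~\cite{helmbold}. The proof of Theorem~\ref{thm:cyclic} encodes the standard pointer-chasing problem in a system of equations.

\section{Conclusion}\label{sec:conclusion}

For square convex systems, uniform bounds on the matrices used by \IGN{} imply a global query bound that is polynomial in the dimension and logarithmic in the conditioning, initial distance and accuracy. The same holds for the nonconvex classes in Proposition~\ref{prop:convex} and Theorem~\ref{thm:two}(a), with a factor $m$. The conclusion fails as soon as there is one more equation than unknowns.

Three questions remain. Can the factor $2^d$ in Theorem~\ref{thm:two}(b) be replaced by a polynomial? What is the right power of $d$ for convex components? For which subclasses can balanced points be computed efficiently?

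\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:basic} establishes the facts about stale Jacobians. Appendices~\ref{app:ism} and~\ref{app:two} analyze the two methods, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Some Basic Results for Stale Jacobians}\label{app:basic}

Assumption~\ref{asm:regular}(ii) implies $\norm g\le L$ for every $g\in K_i$. We use this throughout.

\subsection{Proof of Proposition~\ref{prop:gram}}
Suppose Assumption~\ref{asm:regular} holds. Taking difference quotients in (i) gives $\nabla f_i(z)^\top v\le\max_{g\in K_i}g^\top v$ for all $v$. Hence $\nabla f_i(z)\in K_i$, and (ii) gives the bounds on $H$.

Conversely, assume these bounds, and let $K_i$ be the closed convex hull of the gradients of $f_i$. It is compact, and (i) is the mean value theorem. For fixed $v$, the set $\{\nabla f_i(z)^\top v:z\in\R^d\}$ is an interval, so its closure equals $\{g^\top v:g\in K_i\}$. Every vector $Jv$ in (ii) is therefore a limit of vectors $(\nabla f_i(z_i)^\top v)_{i\in[n]}$. Their squared norms are $v^\top H(z_1,\dots,z_n)v$, which proves (ii). \qed

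\subsection{Proof of Proposition~\ref{prop:convex}}
By Assumption~\ref{asm:regular}(i), $f_i$ is positive on the nonempty open convex set $x^*+C_i$. This set is thus disjoint from each convex piece of $\{f_i<0\}$. For each nonempty piece, the separation theorem gives an open halfspace that contains $x^*+C_i$ and misses the piece. Take $P_i$ to be their intersection. \qed

\subsection{Proof of Lemma~\ref{lem:witness}}
(a) We have $sg^\top(x-x^*)>0$ for all $g\in K_i$. Assumption~\ref{asm:regular}(i) gives $sf_i(x)>0$. Taking $g=a_i$ gives
\[
sa_i^\top(x-x^0)>sa_i^\top(x^*-x^0)\ge-R\norm{a_i},
\]
so $x\notin X_i^{-s}$.

(b) Put $v=x-x^*$. For each $i$, choose $g_i\in K_i$ minimizing $|g_i^\top v|$, and let $J$ have these rows. Since $\norm{Jv}\ge\mu\epsilon$, some index $i$ satisfies $|g^\top v|\ge\mu\epsilon/\sqrt d=Lr$ for all $g\in K_i$. As $K_i$ is convex, $g^\top v$ has a constant sign $s$ on $K_i$. If $\norm u<r$, then $sg^\top(v+u)\ge Lr-L\norm u>0$ for all $g\in K_i$. Hence $v+u\in sC_i$. \qed

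\section{The Convergence Analysis for \ISM}\label{app:ism}

\subsection{Proof of Lemma~\ref{lem:balance}}
The vectors $a_i$ are linearly independent, so the coordinates $\xi_i=a_i^\top(x-x^0)/(2R\norm{a_i})$ identify $X$ with $[-1,1]^d$. By Brouwer's theorem, the map
\[
\xi\longmapsto\big(\clip_{[-1,1]}(\xi_i+c-p_i(x))\big)_{i\in[d]}
\]
has a fixed point. At that point, $p_i(x)<c$ forces $\xi_i=1$, and $p_i(x)>c$ forces $\xi_i=-1$. \qed

\subsection{Proof of Lemma~\ref{lem:true}}
Let $\{x:u^\top x>b\}$, with $\norm u=1$, be one of the halfspaces defining $P_i$. It contains $x^*+C_i$, where $C_i$ is a nonempty open cone. Therefore $u^\top x^*\ge b$, and $u^\top v>0$ for all $v\in C_i$. Moreover $u\in V_i$, because $C_i$ is invariant under translation by $V_i^\perp$. Replacing the halfspace by the smaller one $\{x:u^\top(x-x^*)>0\}$ preserves both inclusions in Assumption~\ref{asm:shape}.

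We may thus write $P_i=\{x:h_j(x)>0\text{ for all }j\in[m]\}$ with each $h_j$ of the form~\eqref{eq:affine}, repeating functions if necessary. Choose $\hat h_j\in\mathcal H_i$ within $r/4$ of $h_j$ on $X$, and set $\varphi_i^*=\varphi[\hat h_1,\dots,\hat h_m]$.

If $\varphi_i^*(x)>0$, then all $\hat h_j(x)>r/4$. Hence $x\in P_i$ and $f_i(x)\ge0$. If $B(x,r)\subset x^*+C_i$, then all $h_j(x)\ge r$. Hence all $\hat h_j(x)\ge3r/4$ and $\varphi_i^*(x)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
A rejection by component $i$ occurs only where $f_i(x)<0$, and there $\varphi_i^*(x)=0$. The weight of $\varphi_i^*$ therefore never decreases. In particular, the total weight $W_i=\sum_{\varphi\in\Phi_i}w_i(\varphi)$ stays positive and $p_i$ is always defined.

Call a point $x$ \emph{far} if $\norm{x-x^*}\ge\epsilon$. Let $x$ be far and accepted, and take $(i,s)$ from Lemma~\ref{lem:witness}(b). If $s=-1$, then Lemma~\ref{lem:witness}(a) gives $f_i(x)<0$ and $x\notin X_i^+$, so $x$ would have been rejected. Hence $s=+1$. Then $x\notin X_i^-$ by Lemma~\ref{lem:witness}(a), and $\varphi_i^*(x)=1$ by Lemma~\ref{lem:true}. This trial doubles the weight of $\varphi_i^*$, and we charge it to $i$.

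At any stage of the run, let $D_i$ be the number of trials charged to $i$, and let $E_i$ be the number of rejections by component $i$. By~\eqref{eq:balanced}, each such rejection multiplies $W_i$ by $1-p_i(x)\le1-\theta/2$. Each acceptance leaves $W_i$ unchanged or multiplies it by $1+p_i(x)\le1+\theta$. There are at most $F$ acceptances, and $N\le\theta F$. Consequently
\begin{equation}\label{eq:potential}
2^{D_i}\le w_i(\varphi_i^*)\le W_i\le e^{N}(1+\theta)^F(1-\theta/2)^{E_i}\le\exp\big(2\theta F-\theta E_i/2\big).
\end{equation}

Since $D_i\ge0$, we get $E_i\le4F$. The method thus stops after at most $(4d+1)F$ trials. Each trial uses at most $d$ consecutive queries of the cycle, which proves the bound on epochs.

Since $E_i\ge0$, inequality~\eqref{eq:potential} also bounds the number of far accepted points:
\[
\sum_{i=1}^dD_i\le\frac{2d\theta F}{\ln2}=\frac{F}{3\ln2}<\frac F2.
\]
More than half of the accepted points therefore lie in $B(x^*,\epsilon)$. Each of them qualifies as an output, so an output exists. Any output is within $2\epsilon$ of at least one of them, because two majorities intersect. Hence $\norm{\hat x-x^*}\le3\epsilon$.

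For convex components, Proposition~\ref{prop:convex} gives $m=1$, and $k\le d$. \qed

\subsection{Proof of Corollary~\ref{cor:ign}}
We follow the local argument of~\cite{zhou}. For $n=d$, the next \IGN{} iterate $x^+$ solves the equations $f_i(z_i)+\nabla f_i(z_i)^\top(x^+-z_i)=0$. Therefore
\[
|\nabla f_i(z_i)^\top(x^+-x^*)|=|f_i(x^*)-f_i(z_i)-\nabla f_i(z_i)^\top(x^*-z_i)|\le H_\nu\norm{z_i-x^*}^{1+\nu}.
\]
Assumption~\ref{asm:regular} now gives $\norm{x^+-x^*}/\varrho\le\max_i(\norm{z_i-x^*}/\varrho)^{1+\nu}$. Initially all $z_i$ equal $\hat x$, which is within $\varrho/2$ of $x^*$. The quantity $\max_i\norm{z_i-x^*}/\varrho$ thus never increases. One epoch replaces every $z_i$, after which this quantity is at most its previous value to the power $1+\nu$. \qed

\section{The Convergence Analysis for \TS}\label{app:two}

\subsection{The Weight Argument}
\begin{lem}\label{lem:signed}
Suppose there are signed tests $\varphi_i^*\in\Phi_i$ such that, for all $x\in X$:
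\begin{enumerate}
\item[(i)] if $s\in\{+1,-1\}$ and $s\varphi_i^*(x)>0$, then $x\in x^*+sC_i$;
\item[(ii)] if $\norm{x-x^*}\ge\epsilon$, then $|\varphi_i^*(x)|=1$ for some $i$.
\end{enumerate}
Then \TS{} returns a point within $3\epsilon$ of $x^*$ after $\lceil6dN\rceil$ epochs.
\end{lem}
\begin{proof}
If $\varphi_i^*(x)\ne0$, then (i) and Lemma~\ref{lem:witness}(a) show that $s_i$ is the sign of $\varphi_i^*(x)$ and that $x\notin X_i^{-s_i}$. The weight of $\varphi_i^*$ is then multiplied by $1+|\varphi_i^*(x)|$. So this weight never decreases, and by (ii) every far trial doubles it for some $i$.

An update multiplies $W_i$ by $1+s_ip_i(x)$. This is at most $1+\theta$, because updates occur only when $x\notin X_i^{-s_i}$. Thus~\eqref{eq:potential} holds with $E_i=0$, and the proof ends as for Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(a)}
Use the signed tests $\varphi[h_1,\dots,h_m]-\varphi[-h_1,\dots,-h_m]$ with $h_j\in\mathcal H_i$, so that $N=m(k+1)\Lambda$. Let $g_1,\dots,g_m\in K_i$ generate a cone containing $K_i$. Then $x^*+sC_i$ is exactly the set on which all the functions $sg_j^\top(x-x^*)/\norm{g_j}$ are positive.

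Approximate the functions $g_j^\top(x-x^*)/\norm{g_j}$ by $\hat h_j\in\mathcal H_i$, as in the proof of Lemma~\ref{lem:true}. On $X$, the function $\varphi[s\hat h_1,\dots,s\hat h_m]$ vanishes outside $x^*+sC_i$, and equals $1$ when $B(x,r)\subset x^*+sC_i$. The two cones are disjoint. Hence the difference of the two functions satisfies Lemma~\ref{lem:signed}(i), and (ii) follows from Lemma~\ref{lem:witness}(b).

If $k=2$, then $K_i$ is a compact convex subset of a plane and does not contain $0$. The cone it generates is generated by at most two of its points, so we can take $m=2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}(b)}
We first replace the cones $C_i$ by finitely generated subcones which, with their negatives, still cover the space.

Fix $\sigma\in\{\pm1\}^d$. Every point of $\conv(\bigcup_i\sigma_iK_i)$ has the form $J^\top(\sigma_i\lambda_i)_{i\in[d]}$, where $J$ is as in Assumption~\ref{asm:regular} and $\lambda$ is a probability vector. Since $J$ is square, this point has norm at least $\mu/\sqrt d$. Let $v_\sigma$ be the unit vector in the direction of the point of least norm in this hull. Then $v_{-\sigma}=-v_\sigma$, and
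\begin{equation}\label{eq:vertex}
\sigma_ig^\top v_\sigma\ge\mu/\sqrt d\qquad\text{for all }i\in[d]\text{ and }g\in K_i.
\end{equation}
Let $U_i$ be the cone generated by the vectors $v_\sigma$ with $\sigma_i=1$. On the boundary of $[-1,1]^d$, define the odd continuous map
\[
\Psi(\xi)=\sum_{\sigma}v_\sigma\prod_{j=1}^d\frac{1+\sigma_j\xi_j}{2}.
\]
If $\xi_i=1$, then $\Psi(\xi)$ is a convex combination of the generators of $U_i$, and it is nonzero by~\eqref{eq:vertex}. Thus $\Psi/\norm\Psi$ is an odd continuous map between spheres of dimension $d-1$. By the Borsuk--Ulam theorem it is onto. Hence the cones $\pm U_i$ cover $\R^d$.

Put $T=2\rho\kappa\sqrt d$ and define the polytopes
\[
Q_i^s=x^*+s\conv\{tv_\sigma:\sigma_i=1,\ t\in\{\epsilon,T\}\},\qquad s\in\{+1,-1\}.
\]
By~\eqref{eq:vertex}, every $x\in Q_i^s$ has $sg^\top(x-x^*)\ge Lr$ for all $g\in K_i$. So the open $r$-neighborhood of $Q_i^s$ lies in $x^*+sC_i$.

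These polytopes cover every $x\in X$ with $\norm{x-x^*}\ge\epsilon$. Indeed, write $s(x-x^*)=\sum_{\sigma_i=1}\lambda_\sigma v_\sigma$ with $\lambda_\sigma\ge0$, for suitable $i$ and $s$. The triangle inequality gives $\sum\lambda_\sigma\ge\epsilon$. Inequality~\eqref{eq:vertex} gives $(\mu/\sqrt d)\sum\lambda_\sigma\le L\norm{x-x^*}\le2L\rho$, so $\sum\lambda_\sigma\le T$.

Take an $r/4$-net of the ball of radius $T+R$ about $x^0$, with at most $(1+8(T+R)/r)^d\le e^{2d\Lambda}$ points. For the convex hull $Q$ of any $2^d$ net points, with repeats allowed, let
\[
\varphi_Q(x)=\clip_{[0,1]}\Big(\frac32-\frac2r\dist(x,Q)\Big).
\]
Use all differences $\varphi_Q-\varphi_{Q'}$ as signed tests, so that $N=2^{d+2}d\Lambda$. Rounding the generating points of $Q_i^s$ to the net gives a hull $\hat Q_i^s$ at Hausdorff distance at most $r/4$. The function $\varphi_{\hat Q_i^s}$ equals $1$ on $Q_i^s$ and vanishes outside the open $r$-neighborhood of $Q_i^s$. Therefore $\varphi_i^*=\varphi_{\hat Q_i^+}-\varphi_{\hat Q_i^-}$ satisfies both conditions of Lemma~\ref{lem:signed}. \qed

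\section{The Proofs of the Lower Bounds}\label{app:lower}

In both proofs the instance is random, so we may fix the random choices of the method.

\subsection{Proof of Theorem~\ref{thm:over}}
First let $d$ be odd and $n=d+1$. Identify $\R^d$ isometrically with $V=\{x\in\R^n:\sum_ix_i=0\}$.

\textbf{Part I: the system.}
Draw $y\in V$ by taking $y_{2j-1}=-y_{2j}$ to be independent uniform signs, and let $S=\{i:y_i=1\}$. Put
\[
\psi(x)=\frac1{10}\sqrt{1+\frac{\norm x^2}{n}},\qquad \beta=1+\frac{\sqrt2}{10},\qquad c=1+\beta<2.15.
\]
Let $\omega$ be a convex $C^\infty$ function with $\omega(t)=0$ for $t\le-1/20$ and $\omega(t)=t$ for $t\ge1/20$. It is obtained by convolving $\max\{t,0\}$ with an even mollifier, and it satisfies $0\le\omega'\le1$. Define
\[
f_i(x)=x_i-\beta+\psi(x)+\mathbf 1_{\{i\notin S\}}\,\omega\Big(\frac{c\,y^\top x}{n}-\psi(x)\Big).
\]
The function $(a,b)\mapsto a+\omega(b-a)$ is convex and nondecreasing in $a$. Since $\psi$ is convex, each $f_i$ is convex. From $\psi(y)=\sqrt2/10$ and $y^\top y=n$, we get $f(y)=0$.

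\textbf{Part II: the stale Jacobians.}
We have $\norm{\nabla\psi}\le1/(10\sqrt n)$. For a stale Jacobian $J$ and $v\in V$, it follows that
\[
Jv=v+u+e,\qquad\norm e\le\norm v/10,
\]
where $u_i=0$ for $i\in S$, and $|u_i|\le c|y^\top v|/n$ for $i\notin S$. Let $v_S$ be the restriction of $v$ to $S$. Since $v\in V$, we have $y^\top v=2\sum_{i\in S}v_i$. As $|S|=n/2$, the Cauchy--Schwarz inequality gives $\norm u\le c\norm{v_S}$.

The vectors $v$ and $v+u$ agree on $S$. Hence $\norm u\le c\min\{\norm v,\norm{v+u}\}$, and
\[
\frac{\norm v}{1+c}\le\norm{v+u}\le(1+c)\norm v.
\]
Thus $\norm v/5\le\norm{Jv}\le4\norm v$. By Proposition~\ref{prop:gram}, Assumption~\ref{asm:regular} holds with $\kappa=20$.

\textbf{Part III: the queries.}
Call $x$ \emph{revealing} if $y^\top x>\sqrt n\norm x/43$. At any other point, $cy^\top x/n<\psi(x)/2$, so the argument of $\omega$ is less than $-1/20$. Near such a point, every component equals $x_i-\beta+\psi(x)$, which does not depend on $y$.

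For fixed $x$, the quantity $y^\top x$ is a sum of independent signs with coefficients $x_{2j-1}-x_{2j}$, whose squares sum to at most $2\norm x^2$. By Hoeffding's inequality, $x$ is revealing with probability at most $\exp(-n/(4\cdot43^2))\le e^{-n/7400}$.

Run the method on the functions $x_i-\beta+\psi(x)$. This fixes $T$ query points and one output. With probability at least $1-(T+1)e^{-n/7400}$, none of them is revealing, and the run on $f$ is then identical. A point within $\sqrt n/2$ of $y$ makes an angle of at most $\pi/6$ with $y$, and so is revealing. On this event the method fails.

For even $d$, use the construction in dimension $d-1$ and append a new unknown with the equation that it be zero. For $n>d+1$, append identically zero equations. Neither change affects $\mu$ or $L$, and the stated bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:cyclic}}
Choose $b$ with $d^3\le M:=2^b<2d^3$, and set
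\[
\ell=\Big\lfloor\frac{d}{2b(b+1)}\Big\rfloor,\qquad \delta=\frac1{4\ell},\qquad \eta=\frac{\delta}{20M},\qquad A_j=1-2j\delta\quad(0\le j\le\ell).
\]
Then $\ell=\Omega(d/\log^2d)$ and $1/2\le A_j\le1$. Draw independent uniformly random maps $T_1,\dots,T_\ell$ from $\{\pm1\}^b$ to itself, and write $T_{j,c}$ for coordinate $c$ of $T_j$. Define $\alpha^0=(1,\dots,1)$ and $\alpha^j=T_j(\alpha^{j-1})$. We construct a system whose root displays $\alpha^\ell$.

\textbf{Part I: the system.}
For $z\in\R^b$, let $\bar z=\sum_{e=1}^b2^{e-1}z_e/(M-1)$, a weighted average of its coordinates. The numbers $\delta\bar\alpha$, for $\alpha\in\{\pm1\}^b$, are at least $2\delta/(M-1)$ apart. Define
\[
h_{j,c}(u)=\frac u2+\frac12\sum_{\alpha}T_{j,c}(\alpha)\max\Big\{\frac\delta M-|u-\delta\bar\alpha|,\,0\Big\}.
\]
The summands have disjoint closed supports. Hence $h_{j,c}$ is nondecreasing and $1$-Lipschitz, and its germ at any point depends on at most one value $T_{j,c}(\alpha)$.

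For each layer $j\in[\ell]$ and each $c\in[b]$, introduce $2b+2$ unknowns: $t=t_{j,c}$, a scalar $w$, and vectors $p,q\in\R^b$. Let $t_{0,e}=1$ be constants. The corresponding coordinates of a map $G$ are
\begin{align*}
G_{p_e}&=t+\clip_{[-\delta,\delta]}(t_{j-1,e}-t), & G_w&=t+h_{j,c}(\bar p-t),\\
G_{q_e}&=t+\clip_{[-\delta,\delta]}(-t_{j-1,e}-t), & G_t&=\clip_{[-A_j,A_j]}\big((2w+\bar q)/3\big).
\end{align*}
Set $G=0$ on any unused coordinates, and let $f(x)=x-(1-\eta)G(x)$. Number the equations by decreasing layer, from layer $\ell$ to layer $1$.

Each equation depends on at most two known linear forms and contains at most one scalar nonlinearity, whose slopes lie in $[0,1]$. Let $K_i$ be the segment of gradients obtained as that slope ranges over $[0,1]$, and let $a_i$ be its midpoint. These data do not depend on the maps $T_j$. For each choice of slope, the corresponding gradient of $G_i$ has $\ell_1$ norm at most $1$. Therefore $\eta\norm v_\infty\le\norm{Jv}_\infty\le2\norm v_\infty$, and Assumption~\ref{asm:regular} holds with $\kappa=2d/\eta=160d\ell M\le320d^5$.

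\textbf{Part II: the root.}
At the root, $|t_{j,c}|\le A_j$ and $|p_e|,|q_e|\le1+\delta$. It follows that all coordinates of $G(x^*)$ have absolute value at most $2$. Thus we can take $x^0=0$ and $R=2\sqrt d$, and we have $\norm{x^*-G(x^*)}_\infty\le2\eta$.

We show by induction that $t_{j,c}=(1-\eta)A_j\alpha^j_c$ for $j\ge1$. Write $\alpha=\alpha^{j-1}$ and $s=\alpha^j_c$. By the induction hypothesis, or by definition when $j=1$, the number $t_{j-1,e}$ has sign $\alpha_e$ and magnitude at least $A_{j-1}-\eta\ge A_j+\delta$. The projections in $G_{p_e}$ and $G_{q_e}$ therefore equal $\delta\alpha_e$ and $-\delta\alpha_e$. This gives
\[
|\bar p-t-\delta\bar\alpha|\le2\eta,\qquad |\bar q-t+\delta\bar\alpha|\le2\eta,\qquad
\Big|w-t-\frac{\delta\bar\alpha}{2}-\frac{s\delta}{2M}\Big|\le4\eta.
\]
For $z=(2w+\bar q)/3$ we obtain $s(z-t)\ge\delta/(3M)-10\eta/3=10\eta/3$. Since $|G_t-t|\le2\eta$, we cannot have $G_t=z$, so $|z|>A_j$. Also $sz>st\ge-A_j$. Hence $G_t=sA_j$, which completes the induction.

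In particular, any point within $1/4$ of the root determines $\alpha^\ell$ through the signs of its coordinates $t_{\ell,c}$.

\textbf{Part III: the queries.}
Consider a run of at most $\ell-1$ epochs. Say that a query \emph{reads} the entry $T_j(\alpha)$ if it concerns a $w$-equation of layer $j$ and $|\bar p-t-\delta\bar\alpha|\le\delta/M$ at the query point. A query reads at most one entry, and its answer depends on no other entry. At most $b\ell$ entries of each layer are read. Call $T_j(\alpha^{j-1})$ the \emph{path entry} of layer $j$.

Fix $j\ge2$. The position of the path entry of layer $j-1$ is determined by the lower layers. Condition on all entries except this one. Its value $\alpha^{j-1}$ is then uniform, while the run is fixed until this entry is read. So the probability that the path entry of layer $j$ is read while that of layer $j-1$ is still unread is at most $b\ell/M$.

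Outside an event of probability $b\ell^2/M$, the path entries are therefore first read in the order of their layers. Within an epoch, layer $j$ precedes layer $j-1$, so these first reads occur in different epochs. The path entry of layer $\ell$ then remains unread. By the same conditioning, the probability that this entry is unread and the output determines its value is at most $1/M$.

The success probability within $\ell-1$ epochs is thus at most $(b\ell^2+1)/M\le2/d$, which is less than $1/2$ for large $d$. \qed

\end{document}
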